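# Bounded multiinformation, compactness, and the stability of conditional independence axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compactness theorem is proved for distributions of a fixed number of random variables with bounded multiinformation and arbitrary state spaces. Along a subsequence, the joint law of their marginal densities converges to that of a single probability measure. It follows that an axiom of conditional independence holds for all measures of finite multiinformation iff it is stable in Hellinger distance under every bound on multiinformation, uniformly in the state spaces. Equivalently, the axiom is a consequence of certain unconditional inequalities for finite distributions. Two other results are derived: a description of finite-valued multiinformation functions as uniformly integrable limits, and an approximate extension theorem for consistent marginals of bounded multiinformation.

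## Introduction

The multiinformation $M(P)$ of a joint distribution $P$ is its relative entropy with respect to the product of its one-dimensional marginals. Studený [17] expressed conditional mutual information through it, on arbitrary measurable spaces, and obtained a new axiom of conditional independence from a linear identity. Such a proof gives more than the axiom. It shows that nearly true premises have a nearly true conclusion, whatever the state spaces are. This matters because neither an expert nor a statistical test can report exact independence. Studený suggested that the method might yield further axioms. He also asked for characterizations of multiinformation functions (his Problem 1) and of conditional independence relations, or CIR's (his Problem 2).

The general results obtained since then are mostly negative. For finite state spaces there is no finite system of axioms [18], and the validity of an axiom is undecidable [9, 11]. Matúš [13] and Zhang and Yeung [20] found properties of conditional independence which need other methods. Kaced and Romashchenko [6] showed that the premises of one such axiom can be arbitrarily close to true while its conclusion fails by a fixed margin.

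The closest positive result known to us is due to Kenig and Suciu [8]. They derive an inequality with an error term for every axiom which is valid on the *closure* of the set of entropy functions. This hypothesis concerns limit points which need not come from any measure, and conditional inequalities can fail at such points [6]. On a fixed space, conditional independence survives limits in variation [10], but a bound on multiinformation does not provide such limits.

We show that a bound on multiinformation nevertheless provides an exact limit, on new state spaces. The main application is the following. For a conditional independence statement $t$, let $I_P(t)$ be the conditional mutual information, and let $\Delta_P(t)$ be the corresponding squared Hellinger distance. Then *the axiom $t_1,\dots,t_r\Rightarrow t$ holds for all measures of finite multiinformation iff for every $\varepsilon>0$ there is $\lambda$ such that*

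$$\Delta_P(t)\le \lambda\sum_{j=1}^r I_P(t_j)+\varepsilon M(P)$$

*for all distributions $P$ on finite spaces.* In this form the method of unconditional inequalities is complete. The last term cannot be omitted in general. We give no explicit bound for $\lambda$. Our limit measures have continuous state spaces, so the required hypothesis is validity under finite multiinformation, and not merely on finite spaces.

The first section fixes notation and contains two approximation lemmas. The second constructs a limit of a sequence of product spaces by the method of hypergraph limits. This limit is not itself a product space. The third section turns it into one by additive secret sharing and proves the compactness theorem.

The fourth section treats Problem 1, and extends Consequence 3 of [17], in approximate form, from two marginals to arbitrary consistent systems. The last section contains the result stated above. It also shows that approximate CIR's with a sufficient gap are exact ones. Finally, it gives a complete sequence of finite tests for a version of Problem 2 with arbitrary state spaces and prescribed bounds on multiinformation and on the strength of dependences.

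## 1. Basic definitions and auxiliary results

Throughout, $N$ is a set of $n$ elements. A *measure over $N$* is a probability measure $P$ on a product $X_N$ of arbitrary measurable spaces $X_i$, $i\in N$. It is a *table* if all $X_i$ are finite. The marginal on $X_S$ is $P^S$, and $\nu$ denotes the product of the one-dimensional marginals of $P$. For $P_k$ we write $\nu_k$.

Relative entropy is denoted by $H$, so that $M(P^S)=H(P^S,\nu^S)$, with $M(P^\emptyset)=0$. The norm $\|P-Q\|$ is the $L^1$ distance of densities. Unions of subsets of $N$ are written by juxtaposition.

**Definition 1.** A *complex* is a class $\mathcal S\subset\exp N$ which contains all singletons and is closed under taking subsets. We put $M_{\mathcal S}(P)=\max_{S\in\mathcal S}M(P^S)$.

The main case is $\mathcal S=\exp N$, where $M_{\mathcal S}=M$.

If $P^S$ is marginally continuous, i.e. $P^S\ll\nu^S$, we denote its density by $f_S$ and regard it as a function on $X_N$. It is positive $P$-a.e., and $f_S=1$ for $|S|\le1$. A bound $M(P^S)\le K$ implies marginal continuity. Since $x\ln x>-1$, it also gives

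$$P(f_S>L)=\int_{\{f_S>L\}}f_S\,d\nu\le\frac{K+1}{\ln L}\qquad(L>1).\tag{1}$$

A *triplet* $t=(A,B|C)$ consists of disjoint subsets of $N$. It *lies in* $\mathcal S$ if $ABC\in\mathcal S$. Let $P^{ABC}$ be marginally continuous. The conditional product $P_t$ of $P^{AC}$ and $P^{BC}$ then has the density $f_t=f_{AC}f_{BC}/f_C$, taken to be $0$ where $f_C=0$. We say that $P$ *satisfies* $t$ if $P^{ABC}=P_t$. The CIR of $P$ is the set of triplets which it satisfies.

**Definition 2.** We put

$$I_P(t)=H(P^{ABC},P_t),\qquad \Delta_P(t)=\tfrac12\int\big(\sqrt{f_{ABC}}-\sqrt{f_t}\big)^2d\nu .$$

Each of these numbers vanishes iff $P$ satisfies $t$. If $M(P^{ABC})<\infty$, then by [17, Proposition 4]

$$I_P(t)=M(P^{ABC})+M(P^C)-M(P^{AC})-M(P^{BC}).\tag{2}$$

For the ratio $\rho_t=f_t/f_{ABC}$ we have

$$\Delta_P(t)=1-\int\sqrt{\rho_t}\,dP,\qquad I_P(t)=-\int\ln \rho_t\,dP,\qquad\int \rho_t\,dP\le1.\tag{3}$$

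The inequality $1-x\le-\ln x$ and the monotonicity of multiinformation give

$$2\Delta_P(t)\le I_P(t)\le M(P^{ABC}).\tag{4}$$

**Definition 3.** Let $P_k$ and $P$ be measures over $N$, each on its own space, whose marginals on the sets of $\mathcal S$ are marginally continuous. We write *$P_k\to P$ on $\mathcal S$* if the law of $(f_{k,S})_{S\in\mathcal S}$ under $P_k$ converges weakly to the law of $(f_S)_{S\in\mathcal S}$ under $P$.

**Lemma 1.** Let $P_k\to P$ on $\mathcal S$. Then $\Delta_{P_k}(t)\to\Delta_P(t)$ for every $t$ lying in $\mathcal S$, and $M(P^S)\le\liminf M(P_k^S)$ for $S\in\mathcal S$. If the variables $\ln^+f_{k,S}$ are uniformly integrable under $P_k$, then $M(P_k^S)\to M(P^S)$.

*Proof.* The limit vector has positive entries almost surely. Hence $\sqrt{\rho_{k,t}}$ and $\ln f_{k,S}$ converge in law. The first sequence has bounded second moments by (3), so its means converge. The negative parts of the second are uniformly integrable, because $\int f_{k,S}^{-1}dP_k\le1$. For the positive parts we use Fatou's lemma or the assumed uniform integrability. ∎

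**Lemma 2.** Let $M_{\mathcal S}(P)<\infty$.

a) There are tables $P_k$, obtained from $P$ by finite partitions of the spaces $X_i$, such that $P_k\to P$ on $\mathcal S$ and $M(P_k^S)\uparrow M(P^S)$ for $S\in\mathcal S$.

b) There are probability measures $Q_k\ll\nu$ such that $\|Q_k^S-P^S\|\to0$ for $S\in\mathcal S$.

*Proof.* The functions $f_S$, $S\in\mathcal S$, are measurable with respect to a product of countably generated sub-σ-algebras. Choose increasing finite partitions generating these, and let $P_k$ be the distribution of the cells.

Regarded as a function on $X_N$, the density $f_{k,S}$ is the ratio of the measures $P^S$ and $\nu^S$ of a cell. For $S\in\mathcal S$, martingale convergence gives $f_{k,S}\to f_S$ in $L^1(\nu^S)$ and $\nu^S$-a.e., hence also $P$-a.e. Lemma 1 and Jensen's inequality now yield a).

A cell of $X_N$ which is $\nu$-null has a null side, so it is $P$-null. Thus $f_{k,N}$ is a probability density with marginal densities $f_{k,S}$. It defines $Q_k$. ∎

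## 2. The limit of a sequence of product spaces

In this section and the next we work under the following assumption.

**(S)** A complex $\mathcal S$, a number $K$ and measures $P_k$ over $N$ with $M_{\mathcal S}(P_k)\le K$ are given. For each $k$ and $S\in\mathcal S$, a measurable function $u_{k,S}$ of the coordinates in $S$, with values in $[-1,1]$, is also given.

The functions $u_{k,S}$ are needed only for Theorem 2. The construction below is essentially that of Elek and Szegedy [3], and related ideas occur in [1, 19]. We give the proofs because two measures must be carried along, and one may become singular with respect to the other.

Fix a free ultrafilter $\mathcal U$ on the positive integers. For $S\subset N$, let $\mathcal A_S$ be the set of uniformly bounded sequences $v=(v_k)$, where $v_k$ is a measurable real function on the space of $P_k$ depending only on the coordinates in $S$.

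For $v^1,\dots,v^p\in\mathcal A_N$, the laws of $(v^1_k,\dots,v^p_k)$ under $\nu_k$ are carried by one compact set. So they have a weak limit along $\mathcal U$, and these limits are consistent. By Kolmogorov's theorem they define a probability measure $\nu^*$ on a product $\Omega$ of compact intervals indexed by $\mathcal A_N$. We denote the coordinate with index $v$ by $[v]$. Using $P_k$ in place of $\nu_k$, we obtain a second measure $P^*$ on $\Omega$. Put

$$\mathcal F_S=\sigma([v]:v\in\mathcal A_S).$$

The symbol $\mathsf E$ denotes expectation under $\nu^*$.

A continuous function $\varphi$ has a closed graph. Therefore, almost surely for both measures,

$$[\varphi(v^1,\dots,v^p)]=\varphi([v^1],\dots,[v^p]).\tag{5}$$

Consequently the variables $[v]$, $v\in\mathcal A_S$, are dense in $L^2(\mathcal F_S,\nu^*)$. For $v\in\mathcal A_\emptyset$, the variable $[v]$ is almost surely constant, with the same value for both measures.

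**Lemma 3.** For $S\in\mathcal S$, the restriction of $P^*$ to $\mathcal F_S$ has an $\mathcal F_S$-measurable density $F_S$ with respect to $\nu^*$, and $F_S=1$ if $|S|\le1$. Along $\mathcal U$, the laws of $(f_{k,S},u_{k,S})_{S\in\mathcal S}$ under $P_k$ and under $\nu_k$ converge weakly to the laws of $(F_S,[u_S])_{S\in\mathcal S}$ under $P^*$ and under $\nu^*$, respectively.

*Proof.* Let $F_{S,L}$ be the coordinate belonging to the sequence $(\min(f_{k,S},L))_k$, where $L=2,3,\dots$. By (5) it is almost surely nondecreasing in $L$. For $w\in\mathcal A_S$ bounded by $1$, estimate (1) passes to the limit and gives

$$\Big|\int[w]\,dP^*-\mathsf E\big([w]F_{S,L}\big)\Big|\le\frac{K+1}{\ln L}.$$

Taking $w=1$ shows that $F_S=\lim_LF_{S,L}$ has mean $1$. We put $F_S=0$ where no finite limit exists. Then $\int[w]\,dP^*=\mathsf E([w]F_S)$ for all $w\in\mathcal A_S$. By (5), the measures $P^*$ and $F_S\nu^*$ agree on $\mathcal F_S$.

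For the truncated densities, convergence of the laws holds by construction. By (1), truncation changes $f_{k,S}$ with uniformly small probability under $P_k$, and hence under $\nu_k$. Also $F_{S,L}\to F_S$ almost surely for both limit measures. So the truncation can be removed. ∎

For nonempty $T\subset N$ put

$$\mathcal B_T=\bigvee_{i\in T}\mathcal F_{T\setminus\{i\}},\qquad\mathcal C_T=\bigvee_{i\in T}\mathcal F_{N\setminus\{i\}}.$$

Even for $|T|\ge2$, the σ-algebra $\mathcal F_T$ may be strictly larger than $\mathcal B_T$. This is why $P^*$ cannot be viewed directly as a measure over $N$.

**Lemma 4.** For bounded $\mathcal F_T$-measurable $h$ we have $\mathsf E(h|\mathcal C_T)=\mathsf E(h|\mathcal B_T)$.

*Proof.* Since $\mathcal B_T\subset\mathcal F_T\cap\mathcal C_T$, we may assume $\mathsf E(h|\mathcal B_T)=0$. The products $\prod_{i\in T}[w^i]$, with $w^i\in\mathcal A_{N\setminus\{i\}}$ bounded by $1$, span a dense subspace of $L^2(\mathcal C_T,\nu^*)$. It suffices to show that $h$ is orthogonal to each of them.

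Choose $v\in\mathcal A_T$ with $\mathsf E|h-[v]|<\eta$. By Fubini's theorem, for every $k$ we can fix the coordinates outside $T$ so that the resulting sections $\tilde w^i_k$ of $w^i_k$ satisfy

$$\Big|\int v_k\prod_i w_k^i\,d\nu_k\Big|\le\Big|\int v_k\prod_i\tilde w_k^i\,d\nu_k\Big|.$$

Here $\tilde w^i\in\mathcal A_{T\setminus\{i\}}$, so $h$ is orthogonal to $\prod_i[\tilde w^i]$. Passing to the limit, we get $|\mathsf E(h\prod_i[w^i])|\le2\eta$. ∎

Let $\mathcal S'=\mathcal S\setminus\{\emptyset\}$. For a vector $y=(y_T)_{T\in\mathcal S'}$ we write $y_{\le S}=(y_T)_{\emptyset\ne T\subset S}$.

Enlarge $\Omega$ by variables $V_T$, $T\in\mathcal S'$. Under both measures they are uniform on $[0,1]$, mutually independent and independent of $\mathcal F_N$. We keep the symbols $\nu^*$ and $P^*$.

**Lemma 5.** There are variables $Y_T$, $T\in\mathcal S'$, and Borel functions $g_S\ge0$ and $w_S$ with $|w_S|\le1$, $S\in\mathcal S$, such that:

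(i) under $\nu^*$ the $Y_T$ are independent and uniform on $[0,1]$;

(ii) $F_S=g_S(Y_{\le S})$ and $[u_S]=w_S(Y_{\le S})$ almost surely for both measures;

(iii) under $P^*$ the vector $Y_{\le S}$ has the Lebesgue density $g_S$.

*Proof.* a) We first choose real $\mathcal F_T$-measurable variables $Z_T$, $T\in\mathcal S'$, with two properties:

- $F_T$ and $[u_T]$ are Borel functions of $Z_T$;
- a version $G_T$ of the conditional distribution function of $Z_T$ given $\mathcal B_T$, under $\nu^*$, is measurable with respect to $(Z_U)_{\emptyset\ne U\subsetneq T}$.

We proceed by decreasing cardinality of $T$. Suppose $Z_T$ has been chosen and $|T|\ge2$. The values of $G_T$ at rational points are Borel functions of countably many coordinates $[v]$, each with $v\in\mathcal A_{T\setminus\{i\}}$ for some $i\in T$. We require each such coordinate to be a Borel function of the corresponding $Z_{T\setminus\{i\}}$. For $|T|=1$ we use the unconditional distribution function.

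When its turn comes, each $Z_U$ has to encode only countably many $\mathcal F_U$-measurable variables. This is possible because $\mathbb R^{\mathbb N}$ is Borel isomorphic to $\mathbb R$.

b) We use the distributional transform [15]. If $Z$ has distribution function $G$ and $V$ is an independent uniform variable, then $Y=(1-V)G(Z-)+VG(Z)$ is uniform. Moreover $Z=G^{-1}(Y)$ almost surely, where $G^{-1}$ is the quantile function. Put

$$Y_T=(1-V_T)G_T(Z_T-)+V_TG_T(Z_T).$$

By Lemma 4, $G_T$ is also the conditional distribution function of $Z_T$ given $\mathcal D_T=\mathcal C_T\vee\sigma(V_U:U\ne T)$. Hence, under $\nu^*$, the variable $Y_T$ is uniform and independent of $\mathcal D_T$, and $Z_T=G_T^{-1}(Y_T)$ almost surely.

If $U\ne T$ and $|U|\le|T|$, then $U$ misses an element of $T$, so $Y_U$ is $\mathcal D_T$-measurable. Listing the sets by increasing cardinality, we obtain (i).

c) Induction on $|T|$ shows that $Z_T$ is $\nu^*$-a.s. a Borel function of $Y_{\le T}$. This gives (ii) for $\nu^*$. The variables in (ii) are measurable with respect to $\mathcal F_S\vee\sigma(V_T:T\in\mathcal S')$, and on this σ-algebra $P^*$ has the density $F_S$. So (ii) holds for $P^*$ as well, and (iii) follows from (i). ∎

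## 3. The compactness theorem

Lemma 5 describes the limit by variables attached to *sets* of indices. To obtain a measure over $N$, we divide each $Y_T$ among the members of $T$, so that all of them together can recover it and no proper subset learns anything about it. This is the usual additive secret sharing (see e.g. [7]). Its advantage here is that it reproduces all the densities $g_S$ simultaneously and exactly.

Identify $[0,1)$ with the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $X_i$ be the torus with coordinates $x_{i,T}$, where $i\in T\in\mathcal S$. Define $s:X_N\to\mathbb T^{\mathcal S'}$ by

$$s_T(x)=\sum_{i\in T}x_{i,T}.$$

Note that $s_{\le S}(x)$ depends only on $x_S$.

**Lemma 6.** Let $R$ be a probability measure on $\mathbb T^{\mathcal S'}$ under which $y_{\le S}$ has a density $g_S$ for every $S\in\mathcal S$, with $g_S=1$ for singletons. Then there is a measure $P$ on $X_N$ such that $\nu$ is the Haar measure, $s$ has the law $R$ under $P$, and

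$$f_S=g_S\circ s_{\le S}\qquad(S\in\mathcal S).$$

*Proof.* Draw $y$ from $R$. Then, independently for different $T$, draw $(x_{i,T})_{i\in T}$ uniformly among the vectors with sum $y_T$. Let $P$ be the law of $x$. If $y$ were uniform, this procedure would give the Haar measure $\pi$.

Fix $S\in\mathcal S$. For $T\not\subset S$, at least one summand of $y_T$ is absent from $x_S$. The summands which are present are independent and uniform, whatever $y$ is. Thus the conditional law $\kappa(dx_S|y)$ depends only on $y_{\le S}$. It is carried by the set where $s_{\le S}(x)=y_{\le S}$. Therefore

$$P^S(dx_S)=\int\kappa(dx_S|y)\,g_S(y_{\le S})\,dy_{\le S}=g_S(s_{\le S}(x))\,\pi^S(dx_S).$$

Applying this to singletons gives $\nu=\pi$. ∎

**Theorem 1.** Assume (S). Then there are a measure $P$ over $N$, whose state spaces are finite-dimensional tori, and measurable functions $u_S:X_S\to[-1,1]$ with the following property. Along a subsequence, the laws of $(f_{k,S},u_{k,S})_{S\in\mathcal S}$ under $P_k$ and under $\nu_k$ converge weakly to the laws of $(f_S,u_S)_{S\in\mathcal S}$ under $P$ and under $\nu$, respectively.

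In particular, $P_k\to P$ on $\mathcal S$ along this subsequence, and $M_{\mathcal S}(P)\le K$.

*Proof.* Apply Lemma 6 to the law $R$ of $Y$ under $P^*$, and put $u_S=w_S\circ s_{\le S}$. The laws of $s$ under $P$ and $\nu$ are the laws of $Y$ under $P^*$ and $\nu^*$. Lemmas 3 and 5 therefore give both convergences along $\mathcal U$. Weak convergence on a Euclidean space is metrizable, so both hold along one subsequence. The bound on multiinformation follows from Lemma 1. ∎

The next example shows that exact independences cannot in general be obtained by slightly correcting the measures $P_k$.

**Example 1.** Let $z$ be uniform in $\mathbb F_2^k$, and let $x,y$ be uniform nonzero vectors, all three being independent. Let $P$ be the distribution of

$$\xi_1=(x,x\cdot z),\qquad\xi_2=(y,y\cdot z),\qquad\xi_3=z.$$

Then $M(P)=2\ln2$, $I_P(1,2|3)=0$ and $I_P(1,2|\emptyset)=\ln2/(2^k-1)$. Nevertheless, *every table $Q$ on the same space which satisfies both triplets has $\|P-Q\|>1/5$.*

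Indeed, put $\delta=\|P-Q\|/2$. The tables $P^{13}$ and $P^{23}$ coincide, so $p=\min(P^{13},Q^{13},Q^{23})$ has total mass at least $1-2\delta$. For fixed $\xi$, the function $p(\xi,\cdot)$ is carried by a set of $P^3$-measure $1/2$. The Cauchy–Schwarz inequality and the two independences give

$$\Big(\sum_zp(\xi,z)\Big)^2\le\big(\tfrac12+\delta\big)\sum_z\frac{Q^{13}(\xi,z)Q^{23}(\xi,z)}{Q^3(z)}=\big(\tfrac12+\delta\big)Q^1(\xi)Q^2(\xi).$$

Taking square roots and summing over $\xi$, we get $1-2\delta\le(1/2+\delta)^{1/2}$. Hence $\delta>1/10$.

## 4. Multiinformation functions and prescribed marginals

Problem 1 of [17] asks which set functions have the form $S\mapsto M(P^S)$, arbitrary measurable spaces being allowed. By Lemma 2, every finite-valued function of this form is a limit of multiinformation functions of tables. Theorem 1 tells us which limits occur.

**Proposition 1.** a) A function $\psi:\exp N\to[0,\infty)$ is the multiinformation function of a measure over $N$ iff it is the pointwise limit of the multiinformation functions of tables $P_k$ satisfying

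$$\lim_{c\to\infty}\sup_k\int(\ln f_{k,N}-c)^+dP_k=0.\tag{6}$$

b) For $\alpha>1$ and $K<\infty$, the multiinformation functions of the marginally continuous measures with $\int f_N^\alpha\,d\nu\le K$ form a compact set.

*Proof.* a) The integral in (6) equals $\int\varphi_c(f_{k,N})\,d\nu_k$, where $\varphi_c(x)=x(\ln x-c)^+$ is convex. By Jensen's inequality it does not increase when we pass to partitions or to marginals. Thus the tables of Lemma 2 satisfy (6) whenever $M(P)<\infty$.

Conversely, (6) makes the variables $\ln^+f_{k,S}$ uniformly integrable for every $S$. Theorem 1 and Lemma 1 then provide a measure with the multiinformation function $\psi$. This argument does not require the $P_k$ to be tables.

b) We have $\varphi_c(x)\le e^{-(\alpha-1)c}x^\alpha/(\alpha-1)$. So every sequence of such measures has bounded multiinformation and satisfies (6). The measure supplied by Theorem 1 realizes a subsequential limit of their multiinformation functions. It satisfies $\int f_N^\alpha\,d\nu\le K$ by Fatou's lemma. ∎

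**Remark 1.** Condition (6) cannot be dropped. Suppose that $M(P)<\infty$ and that $P$ satisfies $(a,b|\emptyset)$ and $(a,b|c)$. Then $f_{ac}f_{bc}f_{ad}f_{bd}$ is a probability density. The relative entropy of $P_{(a,b|cd)}$ with respect to it equals

$$I_P(c,d|a)+I_P(c,d|b)-I_P(c,d|\emptyset),$$

so this expression is nonnegative. This is the conditional inequality of [20]. By [6], it fails at some limits of multiinformation functions of tables.

Consequence 3 of [17] says that two consonant marginals of finite multiinformation have a common extension of finite multiinformation. For three marginals this is false, even if an extension exists (compare [4]). For instance, take three standard normal pairs with correlation $-1/2$. Every extension is carried by the plane $x_1+x_2+x_3=0$. An approximate version, however, holds for every complex, uniformly in the state spaces.

**Theorem 2.** For all $n$, $K$ and $\varepsilon>0$ there is $L<\infty$ with the following property. If $\mathcal S$ is a complex and $M_{\mathcal S}(P)\le K$, then there is a measure $Q$ on the same space, with the same one-dimensional marginals, such that

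$$\|Q^S-P^S\|\le\varepsilon\quad(S\in\mathcal S),\qquad dQ/d\nu\le L.$$

In particular $M(Q)\le\ln L$, although $M(P)$ may be infinite.

*Proof.* There are finitely many complexes, so we fix $\mathcal S$. For a function $q$, let $q_S$ be its integral over the coordinates outside $S$ with respect to $\nu$. Let $0<\eta<1$.

a) We show that, for some $L_0$ independent of $P$, there is a probability density $q\le L_0$ with

$$\sum_{S\in\mathcal S}\int|q_S-f_S|\,d\nu\le\eta.$$

Otherwise, for each $k$ there is a measure $P_k$ admitting no such $q\le k$. The vectors $(q_S)$ arising from densities $q\le k$ form a convex subset of $\bigoplus_SL^1(\nu_k^S)$. Its distance from $(f_{k,S})$ is at least $\eta$. By the Hahn–Banach theorem there are functions $u_{k,S}$, bounded by $1$, whose sum $U_k$ satisfies

$$\int U_kq\,d\nu_k\le c_k:=\int U_k\,dP_k-\eta\qquad\text{for all densities }q\le k.$$

Hence $\nu_k(U_k>c_k)<1/k$, since otherwise the normalized indicator of this set would be admissible.

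Theorem 1 gives $P$ and $U=\sum_S u_S$. Along the subsequence, $c_k\to c=\int U\,dP-\eta$. Weak convergence under $\nu_k$ gives $\nu(U>c)=0$. Using the measures $Q_j\ll\nu$ of Lemma 2b, we obtain

$$\int U\,dP=\lim_j\int U\,dQ_j\le c,$$

which is a contradiction.

b) It remains to correct the one-dimensional marginals. Put

$$q'=(1-\eta)\,q\prod_i\min(1,1/q_i),\qquad\delta=1-\int q'\,d\nu.$$

Then $q'\le q$ and $q'_i\le1$. Since $\sum_i\int(q_i-1)^+d\nu\le\eta$, we have $\eta\le\delta\le2\eta$. The function

$$q''=q'+\delta^{1-n}\prod_i(1-q'_i)$$

is a probability density with $q''_i=1$ for every $i$. Moreover $q''\le L_0+\eta^{1-n}$ and $\int|q''-q|\,d\nu\le4\eta$. It suffices to choose $\eta\le\varepsilon/5$. ∎

**Remark 2.** a) Theorem 2 contains the simplex removal lemma [5, 14]. Suppose an $n$-partite $(n-1)$-uniform hypergraph with classes of size $m$ contains $\gamma m^{n-1}$ edge-disjoint simplices. Let $P$ be uniform on them, and let $\mathcal S$ consist of all proper subsets of $N$. Then $M_{\mathcal S}(P)\le\ln(1/\gamma)$, and $\nu$ is at most $\gamma^{-n}$ times the uniform measure. For $\varepsilon=1/n$, the measure $Q$ gives mass at least $1/2$ to the simplices. So there are at least $\gamma^nm^n/(2L)$ of them.

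b) For two marginals, the conditional product has multiinformation at most $2K$. For three, no bound linear in $K$ is possible, as the construction of [16] shows. For odd $m\ge3$, Behrend [2] provides a set $D\subset\mathbb Z_m$ without nontrivial three-term progressions and with $\ln(m/|D|)\le K=C\sqrt{\ln m}$, where $C$ is an absolute constant. Let $P$ be uniform on the triples $(x,x+a,x+2a)$, $a\in D$. Its pair marginals have multiinformation at most $K$.

Suppose $Q$ has uniform one-dimensional marginals, and its pair marginals are within $1/3$ of those of $P$. Then $Q$ gives mass at least $1/2$ to the support of $P$, which has $\nu$-measure at most $1/m$. Hence $M(Q)\ge K^2/(2C^2)-\ln2$.

## 5. Application to axioms of conditional independence

**Theorem 3.** Let $t_1,\dots,t_r,t$ be triplets lying in a complex $\mathcal S$, for instance $\mathcal S=\exp N$. The following conditions are equivalent.

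(a) Every measure with $M_{\mathcal S}(P)<\infty$ which satisfies $t_1,\dots,t_r$ also satisfies $t$.

(b) For all $K$ and $\gamma>0$ there is $\delta>0$ such that, on arbitrary state spaces, $M_{\mathcal S}(P)\le K$ and $\Delta_P(t_j)\le\delta$ for all $j$ imply $\Delta_P(t)\le\gamma$.

(c) For every $\varepsilon>0$ there is $\lambda\ge0$ such that all measures with $M_{\mathcal S}(P)<\infty$ satisfy

$$\Delta_P(t)\le\lambda\sum_j\Delta_P(t_j)+\varepsilon M_{\mathcal S}(P).$$

(d) For every $\varepsilon>0$ there is $\lambda\ge0$ such that all tables satisfy

$$\Delta_P(t)\le\lambda\sum_jI_P(t_j)+\varepsilon M_{\mathcal S}(P).$$

*Proof.* (a)⇒(b). If (b) fails, there are measures $P_k$ with $M_{\mathcal S}(P_k)\le K$, $\Delta_{P_k}(t_j)\to0$ and $\Delta_{P_k}(t)>\gamma$. By Lemma 1, the measure given by Theorem 1 contradicts (a).

(b)⇒(c). Take $\delta$ from (b) for $K=1/\varepsilon$ and $\gamma=1/4$. Write $\mu=M_{\mathcal S}(P)$. We may suppose $\Delta_P(t)>\varepsilon\mu$. Then $\mu<1/\varepsilon$, and $\mu>0$ by (4). The integer $p=\lfloor1/(\varepsilon\mu)\rfloor$ satisfies

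$$\tfrac12\le p\,\varepsilon\mu\le1.$$

Let $P'$ be the law of $p$ independent samples from $P$, regarded as a measure on $\prod_iX_i^p$. Then $M_{\mathcal S}(P')=p\mu\le K$. By (3), every triplet $t'$ lying in $\mathcal S$ satisfies

$$1-\Delta_{P'}(t')=(1-\Delta_P(t'))^p.$$

In particular $\Delta_{P'}(t)\ge1-e^{-1/2}>1/4$. So for some $j$,

$$\delta<\Delta_{P'}(t_j)\le p\,\Delta_P(t_j)\le\frac{\Delta_P(t_j)}{\varepsilon\mu}.$$

Together with (4), this gives $\Delta_P(t)\le\mu/2\le\Delta_P(t_j)/(2\varepsilon\delta)$. Thus $\lambda=1/(2\varepsilon\delta)$ suffices.

(c)⇒(d). This follows from (4).

(d)⇒(a). Let $P$ satisfy the premises, and apply (d) to the tables $P_k$ of Lemma 2. By (2), $I_{P_k}(t_j)\to0$. By Lemma 1, $\Delta_{P_k}(t)\to\Delta_P(t)$. Hence $\Delta_P(t)\le\varepsilon M_{\mathcal S}(P)$ for every $\varepsilon>0$. ∎

**Remark 3.** Some axioms, such as the intersection property (19) of [17], require positive densities. For these, take $\mathcal S=\exp N$ and replace $M_{\mathcal S}(P)$ throughout Theorem 3 by

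$$J(P)=M(P)+H(\nu,P).$$

The proof remains valid. Indeed, $J\ge M$, and $J$ is additive over independent samples and does not increase under partitions. Finally, $H(\nu,P)=\int(f_N-1-\ln f_N)\,d\nu$ is lower semicontinuous for the convergence under $\nu_k$ in Theorem 1.

**Example 2** (Kaced and Romashchenko [6]). The bound on multiinformation in (b), and the last terms in (c) and (d), cannot be omitted. Consider the axiom

$$(a,b|\emptyset),\ (a,b|c),\ (c,d|a),\ (c,d|b)\ \Rightarrow\ (c,d|\emptyset).$$

It holds for all marginally continuous measures. Indeed, using the last two premises and then the first two, we get

$$\int f_{cd}^2\,d\nu=\int f_{ac}f_{ad}f_{bc}f_{bd}\,d\nu=\int f_{ad}f_{bd}\,d\nu=1,$$

so $f_{cd}=1$ a.e.

Now work over a field with $m\ge3$ elements. Choose, independently and uniformly, a polynomial $c$ of degree at most $1$, elements $x_a,x_b$, and a nonzero element $e$. Put

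$$a=(x_a,c(x_a)),\qquad b=(x_b,c(x_b)),\qquad d(x)=c(x)+e(x-x_a)(x-x_b).$$

Given $a$ and $c$, the polynomial $d$ is uniform among the quadratics through the point $a$. The same holds with $b$ in place of $a$. So the last three premises hold exactly, while $I_P(a,b|\emptyset)=(\ln m)/m\to0$.

On the other hand, $d-c$ always has a root. Under $\nu$ this event has probability $(m+1)/(2m)\le2/3$. Hence $\Delta_P(c,d|\emptyset)\ge1-\sqrt{2/3}$.

Theorem 3 shows that every such example, for any axiom valid under finite multiinformation, must have multiinformation tending to infinity.

Problem 2 of [17] was motivated by the need to check the statements of experts. Such a statement usually means that a dependence is either negligible or substantial. The next result shows that, under bounded multiinformation, this reading produces no new relations.

**Consequence 1.** For all $n$, $K$ and $\gamma>0$ there are $\delta,\theta_0\in(0,\gamma)$ such that every measure with $M(P)\le K$ has the following properties.

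a) If no number $\Delta_P(t)$ lies in $(\delta,\gamma)$, then $\{t:\Delta_P(t)\le\delta\}$ is exactly the CIR of a measure with multiinformation at most $K$.

b) In every case, $\{t:\Delta_P(t)\le\theta\}$ is such a CIR for some $\theta\in[\theta_0,\gamma]$.

*Proof.* a) Otherwise there are counterexamples $P_k$ with $\delta_k\to0$. There are finitely many relations, so we may assume that all $P_k$ give the same one. By Lemma 1, it is the CIR of the measure from Theorem 1, a contradiction.

b) Put $\gamma_0=\gamma$, and let $\gamma_{j+1}$ be the number supplied by a) for $\gamma_j$. If there are $p$ triplets, then one of the intervals $(\gamma_{j+1},\gamma_j)$, $0\le j\le p$, contains no value $\Delta_P(t)$. Take $\theta=\gamma_{j+1}$ and $\theta_0=\gamma_{p+1}$. ∎

To obtain a test, we need an approximate bound on the number of states. We get it by sampling, as is usual for graph limits [12].

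**Lemma 7.** From $n$ and positive rationals $K,\eta$ one can compute an integer $m$ with the following property. For every $P$ with $M(P)\le K$ there is a table $P'$ on $\{1,\dots,m\}^N$ such that $M(P')\le K+\eta$ and $|\Delta_{P'}(t)-\Delta_P(t)|\le\eta$ for all $t$.

*Proof.* a) Let $P$ and $Q$ have densities with respect to one product measure. Write $P_t$ as $P^{AC}$ times the conditional distribution of $B$ given $C$. The triangle inequality gives

$$\|P_t-Q_t\|\le\|P^{AC}-Q^{AC}\|+\|P^C-Q^C\|+\|P^{BC}-Q^{BC}\|\le3\|P-Q\|.$$

Since $(\sqrt x-\sqrt y)^2\le|x-y|$, it follows that

$$\big|\sqrt{2\Delta_P(t)}-\sqrt{2\Delta_Q(t)}\big|\le3\|P-Q\|^{1/2}.\tag{7}$$

b) Let $\pi$ be a product probability measure, and let $q$ take values in $[1/L,L]$. Write $q_S$ for its partial integrals with respect to $\pi$. The measure $Q$ with density $q/q_\emptyset$ satisfies

$$1-\Delta_Q(t)=\frac1{q_\emptyset}\int\Big(\frac{q_{ABC}\,q_{AC}\,q_{BC}}{q_C}\Big)^{1/2}d\pi,\qquad M(Q)\le H(Q,\pi)=\frac1{q_\emptyset}\int q\ln q\,d\pi-\ln q_\emptyset.\tag{8}$$

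Take $\pi=\nu$ and $q=\min(L,\max(f_N,1/L))$, where $L\ge3$. Then $q\ln q\le f_N\ln f_N$. By (1),

$$\int|q-f_N|\,d\nu\le\frac1L+\frac{K+1}{\ln L}.$$

By (7) and (8), we can compute $L$ for which $H(Q,\nu)\le K+\eta/2$ and $|\Delta_Q(t)-\Delta_P(t)|\le\eta/2$ for all $t$.

c) Draw $m$ independent points from each one-dimensional marginal of $P$. Let $\tilde q$ be the restriction of $q$ to the resulting grid, indexed by $\{1,\dots,m\}^N$ and equipped with the uniform measure.

Two grid points which share no index are independent, and at most a fraction $n/m$ of the pairs share an index. Hence the grid average of a function bounded by $B$ has variance at most $nB^2/m$.

Applied conditionally on the coordinates in $S$, this shows that $|\tilde q_S-q_S|$ has mean at most $L\sqrt{n/m}$ at each grid point. Applied to the integrands in (8), it compares their grid averages with their integrals. These integrands are Lipschitz functions of the $q_S\in[1/L,L]$, with computable constants.

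Thus replacing $q$ by $\tilde q$ changes the right-hand sides in (8), summed in absolute value over all $t$, by at most $C(n,L)/\sqrt m$ in the mean, where $C(n,L)$ is computable. Choose $m$ making this at most $\eta/2$. Some realization of the grid then gives $P'$. ∎

Let $\mathcal I$ be a set of triplets, and let $K,\gamma$ be positive rationals. For a table $P$, let $W(P)$ be the largest of the numbers

$$M(P)-K,\qquad\Delta_P(t)\ \ (t\in\mathcal I),\qquad\gamma-\Delta_P(t)\ \ (t\notin\mathcal I).$$

Let $W_j$ be the minimum of $W$ over the tables on $\{1,\dots,m_j\}^N$, where $m_j$ is given by Lemma 7 for $\eta=1/j$.

**Consequence 2.** The following conditions are equivalent.

(a) $\mathcal I$ is the CIR of a measure $P$, on some measurable spaces, with $M(P)\le K$ and $\Delta_P(t)\ge\gamma$ for all $t\notin\mathcal I$.

(b) $W_j\le1/j$ for all $j$.

Hence there is an algorithm which, given $N,\mathcal I,K,\gamma$, halts exactly when the requirements in (a) are contradictory.

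*Proof.* Lemma 7 shows that (a) implies (b). Conversely, under (b) the minimizing tables have multiinformation at most $K+1/j$. Theorem 1 and Lemma 1 give a measure satisfying (a).

By (7) and the uniform continuity of entropy, $W$ has a computable modulus of continuity on each simplex of tables. So $W_j$ can be computed to any accuracy. The algorithm runs these computations in parallel and stops when it has verified $W_j>1/j$ for some $j$. ∎

The compactness argument leaves the size of the constants open. We end with two questions about them.

**Problem.** For which axioms can $\lambda$ in Theorem 3 be taken polynomial in $1/\varepsilon$? For three pair marginals and fixed $\varepsilon$, can $\ln L$ in Theorem 2 be taken polynomial in $K$? By Remark 2a, a positive answer to the second question would give a quasi-polynomial bound in the triangle removal lemma.
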